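# A Learning Theorem for Gaussian Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe copies of $X=M+Z\in\mathbb{R}^d$, where $Z$ is standard Gaussian noise and nothing is assumed about $M$. We show that the density of $X$ can be learned in time that is exponential only in the information $X$ carries about $M$. In time $\mathrm{poly}(d,e^{\ell},1/\epsilon)$, the squared Hellinger error is at most $\epsilon$ plus the probability that the information density exceeds $\ell$.

The main step is a $\mathrm{poly}(d,1/\alpha)$-time algorithm that locates every unit Gaussian overlapping the law of $X$ in mass $\alpha$, to within the optimal distance $O(\sqrt{\ln(1/\alpha)})$.

## 1 Introduction

Let $M\in\mathbb{R}^d$ have an unknown distribution $\nu$, and let $X=M+Z$, where $Z\sim N(0,I_d)$ is independent of $M$. Writing $\phi_\mu$ for the density of $N(\mu,I_d)$, the density of $X$ is the *Gaussian convolution*

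$$p=\int \phi_m\,\nu(dm).$$

We ask how much of $p$ can be learned efficiently from samples. The distribution $\nu$ need not be discrete, bounded or clustered, and it need not have a mean.

The answer is governed by the *information density*

$$\iota=\ln\frac{\phi_M(X)}{p(X)},$$

whose expectation is the mutual information $I(M;X)$. We measure error by the squared Hellinger distance $h^2(p,q)=1-\int\sqrt{pq}$. Theorem 13 gives an algorithm that, for any $\ell$ and $\epsilon$, runs in time $\mathrm{poly}(d,e^\ell,1/\epsilon)$ and returns a density $q$ with

$$h^2(p,q)\;\le\;\mathbb{P}[\iota>\ell]+\epsilon. \tag{1}$$

To prove this we must find where $\nu$ is concentrated, however the rest of its mass is arranged. Call a point $\mu$ *$\alpha$-visible* if

$$\int\min(p,\phi_\mu)\;\ge\;\alpha. \tag{2}$$

An atom of $\nu$ of weight $\alpha$ is one example. Theorem 9 computes, in time $\mathrm{poly}(d,1/\alpha)$, a short list that comes within $O(\sqrt{\ln(1/\alpha)})$ of every $\alpha$-visible point.

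### Implications

Dasgupta, Hsu and Verma (2006) showed that random projection makes a cluster of small eccentricity resemble a scale-mixture of spherical Gaussians. They proposed this as a reduction from general data to data on which learning algorithms can be analyzed. Such a reduction supplies Gaussian noise, but it gives no control over the eccentric part of the data, which need not consist of a few centers. It therefore calls for a learner that accepts an arbitrary $\nu$. Section 2.5 makes this connection precise.

A second consequence is that noisy samples can stand in for clean ones at polynomial cost. If smoothing $n$ noiseless draws of $M$ would approximate $p$, then $p$ can be learned from noisy draws in time $\mathrm{poly}(n,d)$. Over distributions of bounded mutual information, the same algorithm attains the minimax rate once the sample size exceeds a fixed polynomial in $d$.

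A third concerns list-decodable mean estimation (Charikar, Steinhardt and Valiant, 2017), in which only an $\alpha$ fraction of the data comes from the Gaussian of interest. With arbitrary outliers, statistical query algorithms need $d^{\Omega(s)}$ resources to reach accuracy of order $\alpha^{-1/s}$ (Diakonikolas, Kane and Stewart, 2018). Theorem 9 shows that this barrier disappears when the outliers, wherever they are placed, carry the same noise as the inliers.

The results have limits. The noise covariance is known, the output $q$ need not itself be a convolution, and the exponents in our polynomials are large.

### Previous work

Efficient learning of Gaussian mixtures began with Dasgupta (1999). For $k$ unit Gaussians, Diakonikolas and Kane (2020) estimated the density in quasi-polynomial time. Li and Liu (2022) introduced implicit moment tensors and clustered in polynomial time at separation $(\ln k)^{1/2+c}$. Diakonikolas and Kane (2024) obtained polynomial-time density estimation when the means lie in a ball of radius $O(\sqrt{\ln k})$, and Do and Dao (2026) removed that restriction. These results assume that $\nu$ has at most $k$ atoms. One cannot apply them directly to a $k$-atom approximation of a general $\nu$, since the algorithm may draw enough samples to notice the difference.

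For non-atomic $\nu$, Gatmiry, Kelner and Lee (2024) gave a quasi-polynomial algorithm when $\nu$ is supported on $k$ balls of constant radius. The nonparametric maximum likelihood estimator has guarantees for general $\nu$ (Saha and Guntuboyina, 2020), but these are statistical and are aimed at fixed dimension. Diakonikolas, Iakovidis, Kane and Pittas (2025) studied outliers that carry Gaussian noise, in the case where the inliers form a majority.

We borrow several ideas:

- Growing and compressing a space of moments is due to Li and Liu, and to Diakonikolas and Kane. We proceed one coordinate at a time, as in tensor trains (Oseledets, 2011).
- Splitting a Gaussian observation into independent noisier ones is known as data fission (Leiner et al., 2023).
- Refining centers over decreasing noise levels appears in Gatmiry, Kelner and Lee.
- Our fitting step is a greedy likelihood ascent in the spirit of Li and Barron (1999). Fitting mixtures by squares also appears in the preprint arXiv:2612.38154.

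Earlier compression arguments use moment matrices of rank at most $k$. Here those matrices may have full rank, or may not exist. The main new ingredient is a reweighting of the samples that makes compression work for every $\nu$.

## 2 Examples

### 2.1 Finite mixtures with a background

Suppose $\nu$ puts mass $1-\eta$ on $k$ points and is otherwise arbitrary. When $M$ is an atom of weight $w$, we have $\iota\le\ln(1/w)$. Hence $\mathbb{P}[\iota>\ln(k/\epsilon)]\le\eta+\epsilon$, and (1) gives error $\eta+2\epsilon$ in time $\mathrm{poly}(d,k,1/\epsilon)$. The case $\eta=0$ is the problem solved by Do and Dao. Even when $\eta$ is close to $1$, Theorem 9 locates every atom of weight at least $\alpha$.

### 2.2 Sets with small covering number

Suppose $\nu$ puts mass $1-\eta$ on a union of $k$ balls of radius $R$, such as a neighborhood of a low-dimensional manifold. Those balls with mass below $\epsilon/k$ carry at most $\epsilon$ in total. Theorem 13(a), with $L=1+4R^2+\ln(k/\epsilon)$, then gives error $\eta+2\epsilon$ in time $\mathrm{poly}(d,k,e^{R^2},1/\epsilon)$.

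### 2.3 Noisy samples and clean samples

Given noiseless draws $M_1,\dots,M_n$, one could estimate $p$ by $p_n=\frac1n\sum_i\phi_{M_i}$. Let $A$ be the set where $\phi_{M_i}>e^\ell p$ for some $i$. Then $p(A)\le ne^{-\ell}$, while $\mathbb{E}\,p_n(A)\ge\mathbb{P}[\iota>\ell]$. Taking $\ell=\ln(n/\epsilon)$ in (1) yields

$$h^2(p,q)\;\le\;\mathbb{E}\,d_{TV}(p_n,p)+2\epsilon$$

in time $\mathrm{poly}(n,d,1/\epsilon)$, from noisy samples alone and for every $\nu$.

### 2.4 Bounded mutual information

Consider all $\nu$ with $I(M;X)\le I$. Allow $N\ge(2d)^C$ samples, for a large constant $C$, and assume $2\le I\le\ln N$. Since $\mathbb{P}[\iota<-s]\le e^{-s}$, Markov's inequality gives $\mathbb{P}[\iota>\ell]\le(I+1)/\ell$. With $\ell=c\ln N$ and $\epsilon=N^{-c}$ for a small constant $c$, we obtain

$$\mathbb{E}\,h^2(p,q)=O(I/\ln N).$$

No estimator does better, whatever its running time. Put $\eta=I/(2\ln N)$ and choose random bits $s_1,\dots,s_N$. Give mass $1-\eta$ to the origin and mass $\eta/N$ to each point $((2j+s_j)R,0,\dots,0)$. The entropy of $M$ is at most $\ln2+I/2\le I$.

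With probability at least $1/2$ the $j$th atom is never sampled, and then $s_j$ is independent of the data. As $R\to\infty$, the slab $A_j=\{|x_1-2jR|<R/2\}$ has mass $(1-s_j)\eta/N+o(1)$. So any estimator satisfies

$$\mathbb{E}\,h^2(p,q)\ge\tfrac12\sum_j\mathbb{E}\Big(\sqrt{p(A_j)}-\sqrt{q(A_j)}\Big)^2\ge\frac{\eta}{16}-o(1).$$

### 2.5 Randomly projected data

Let $Y\in\mathbb{R}^D$ be a random vector and $P$ an orthogonal projection, for instance onto its directions of large variance. Put $U=Y-PY$ and suppose $\sigma=\|U\|/\sqrt D\ge1$. Let $\lambda$ be the top eigenvalue of $\mathbb{E}[UU^T/\|U\|^2]$. For a $d\times D$ standard Gaussian matrix $\Theta$,

$$\frac{\Theta Y}{\sqrt D}=\frac{\Theta PY}{\sqrt D}+\sigma\,\frac{\Theta U}{\|U\|}.$$

Condition on $\Theta P$ and on $N$ data points. The vectors $\Theta U_i/\|U_i\|$ are then jointly Gaussian with covariance $K\otimes I_d$, where $K$ is the Gram matrix of the $U_i/\|U_i\|$. Their total variation distance from independent standard Gaussians is at most $\frac32\sqrt d\,\|K-I\|_F$ (Devroye, Mehrabian and Reddad, 2018). Also $\mathbb{E}\|K-I\|_F^2\le N^2\lambda$.

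Outside an event of probability $\frac32N\sqrt{d\lambda}$, the projected sample can therefore be coupled to i.i.d. draws of $\Theta PY/\sqrt D+\sigma Z$. Given $\Theta P$, this is a Gaussian convolution, so both theorems apply to it with no condition on $PY$. Points whose $\sigma$ is well above $1$ are treated as background.

## 3 Proof

### 3.1 Preliminaries

We count operations on real numbers, allowing elementary functions, symmetric eigendecompositions, and Gaussian and uniform random numbers. Every time bound is also a sample bound. The symbols $C,C_1,C_2,\dots$ denote absolute constants, and $C$ may change from line to line.

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For $v\in\mathbb{R}^d$, the vector $v_{\le j}$ keeps the first $j$ coordinates of $v$ and sets the others to zero, and $v_{>j}=v-v_{\le j}$. The vectors $Z,Z_1,Z_2,\dots$ are independent standard Gaussians.

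Fix an integer $t\ge1$. Let $\mathcal P$ be the polynomials on $\mathbb{R}^d$ of degree at most $t$, with the inner product in which the monomials $m^\beta/\sqrt{\beta!}$ are orthonormal. This inner product is rotation invariant, and it factors over products of polynomials in disjoint sets of variables. A subspace is *graded* if it is spanned by homogeneous polynomials.

Put $k_{v,i}(m)=\langle m,v\rangle^i/i!$. For $f$ homogeneous of degree $i$,

$$\langle f,k_{v,i}\rangle=f(v),\qquad \|k_{v,i}\|^2=\frac{\|v\|^{2i}}{i!},\qquad k_{v,i}=\sum_{i'+i''=i}k_{v_{\le j},i'}\,k_{v_{>j},i''}. \tag{3}$$

In particular, $\|k_{v,i}\|\le e^{t/2}$ when $\|v\|\le\sqrt t$.

The operator $H_s=e^{-s\Delta/2}$, where $\Delta$ is the Laplacian, replaces monomials by Hermite polynomials. Orthogonality of these gives

$$\mathbb{E}\,H_sf(m+\sqrt sZ)=f(m),\qquad \mathbb{E}\,H_sf(m+\sqrt sZ)^2=\sum_\beta \frac{s^{|\beta|}(\partial^\beta f(m))^2}{\beta!}. \tag{4}$$

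Thus $H_1$ is an isometry from $\mathcal P$ into $L^2(\phi_0)$, and it commutes with differentiation.

The directional derivative $\partial_v$ has operator norm at most $\sqrt t\|v\|$ on $\mathcal P$, as one sees by rotating $v$ to a coordinate axis. At $s=1$, the sum in (4) equals $\|f(m+\cdot)\|^2=\|e^{\partial_m}f\|^2$. Hence

$$\mathbb{E}\,H_8f(m+\sqrt8Z)^2\;\le\;8^t e^{2\sqrt t\|m\|}\|f\|^2. \tag{5}$$

### 3.2 Overview

We use Gaussian concentration in the following form (Ledoux, 2001).

**Theorem 1 (Concentration bound)** *If $\psi$ is $K$-Lipschitz, then $\mathbb{E}\,e^{\lambda(\psi(Z)-\mathbb{E}\psi(Z))}\le e^{\lambda^2K^2/2}$ for every real $\lambda$.*

The degree $t$ will be logarithmic in the parameters. Factors of $e^{Ct}$ are then affordable, while the dimension of $\mathcal P$ is not. The argument has five steps.

1. The square of a polynomial, once smoothed by Gaussian noise, has a Lipschitz logarithm. We can therefore divide by it safely.

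2. Given a space of polynomials of dimension about $n$, we reweight the samples so that its moment matrix has trace at most $e^{Ct}$, whatever $\nu$ is. The part of $\nu$ that interests us is downweighted by only about $\sqrt n$. Discarding eigenvalues of order $1/n$ then loses little.

3. Repeating this over the coordinates gives a small subspace $V\subseteq\mathcal P$.

4. From $V$ we extract a step toward any visible point. Iterating finds all such points.

5. Around each point found, $V$ approximately contains the density contributed by the nearby part of $\nu$. We fit $p$ using these spaces, in a way that the remaining mass cannot disrupt.

### 3.3 Smoothed squares

**Lemma 2** *Let $P$ be a nonzero vector-valued polynomial of degree at most $T$, in any number of variables, and let $F(z)=\mathbb{E}\|P(z+2Z)\|^2$. Then $F>0$ and $\ln F$ is $\sqrt T$-Lipschitz. For $Y\sim N(m,4I)$,*

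$$\mathbb{E}[F(Y)]\;\mathbb{E}[1/F(Y)]\le e^{4T},\qquad \mathbb{E}\ln F(Y)\ge\ln\mathbb{E}F(Y)-2T.$$

*Proof.* Positivity is clear. Transfer the bound on $\partial_v$ to $L^2(\phi_0)$ through $H_1$, and apply it to $P(z+2\,\cdot)$. For a unit vector $v$, this gives $\mathbb{E}\|\partial_vP(z+2Z)\|^2\le TF(z)/4$. By Cauchy–Schwarz, $|\partial_vF|\le\sqrt T\,F$. Now apply Theorem 1, with $\lambda=\pm1$, to the $2\sqrt T$-Lipschitz function $\ln F(m+2\,\cdot)$. ∎

### 3.4 Compressing a space of polynomials

Let $W\subseteq\mathcal P$ be a nonzero graded subspace. Let $\Phi$ be the vector formed by a homogeneous orthonormal basis of $W$, and put $\widetilde\Phi=H_8\Phi$. Define

$$\Gamma(z)=\mathbb{E}\big[\widetilde\Phi(z+2Z)\widetilde\Phi(z+2Z)^T\big],\qquad \overline\Gamma(m)=\mathbb{E}\,\Gamma(m+2Z),\qquad b_W(m)=\|\overline\Gamma(m)\|.$$

Thus $\overline\Gamma(m)$ is the second moment matrix of $\widetilde\Phi(m+\sqrt8Z)$, a vector with mean $\Phi(m)$. It follows that

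$$\|\Phi(m)\|^2\le b_W(m)\le \operatorname{tr}\overline\Gamma(m)\le\sqrt{\dim W}\;b_W(m). \tag{6}$$

Since (5) bounds the eigenvalues of $\overline\Gamma(m)$,

$$b_W(m)\le e^{5t}\sqrt{\dim W}\qquad\text{when }\|m\|\le\sqrt t. \tag{7}$$

We would like to give each sample the weight $1/b_W(M)$, but $M$ is hidden. From one sample $X$, form $Y_1,\dots,Y_4$ as $X\pm Z_1\pm Z_2\pm Z_3$, with the sign patterns $(+,+,+)$, $(+,-,-)$, $(-,+,-)$ and $(-,-,+)$. Given $M$, these four vectors are independent with law $N(M,4I)$. Set

$$G=\operatorname{tr}\big(\Gamma(Y_1)\Gamma(Y_2)\big).$$

**Claim 3** *We have $\mathbb{E}[G\mid M]=b_W(M)^2$ and $\mathbb{E}[1/G\mid M]\le e^{8t}/b_W(M)^2$.*

*Proof.* The equality follows from conditional independence. As a function of $(Y_1,Y_2)$, $G$ is the smoothed square of the nonzero polynomial $(y,y')\mapsto\langle\widetilde\Phi(y),\widetilde\Phi(y')\rangle$, which has degree at most $2t$. Apply Lemma 2. ∎

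**Lemma 4** *Pick an integer $n\ge1$ and $0<\delta<1$. Using $\lceil e^{8t}n^2\dim W/\delta\rceil$ samples, one can split $W=V\oplus D$ into orthogonal graded subspaces with $\dim V=\min(n,\dim W)$, so that with probability at least $1-\delta$, every homogeneous $f\in D$ satisfies*

$$\int \frac{f^2}{b_W}\,d\nu\;\le\;\frac{e^{5t}}{n}\,\|f\|^2.$$

*Proof.* Assume $\dim W>n$, since otherwise we take $D=0$. From each sample compute

$$R=G^{-1/2}\,\widetilde\Phi(Y_3+2Z_4)\,\widetilde\Phi(Y_4+2Z_5)^T.$$

The three factors are independent given $M$. So $\mathbb{E}[R\mid M]=\omega(M)\Phi(M)\Phi(M)^T$, where $\omega(M)=\mathbb{E}[G^{-1/2}\mid M]$. Claim 3 and Jensen's inequality give

$$1/b_W\;\le\;\omega\;\le\;e^{4t}/b_W.$$

By (6), whatever the value of $M$,

$$\mathbb{E}\big[\|R\|^2\mid M\big]=\mathbb{E}[1/G\mid M]\,\big(\operatorname{tr}\overline\Gamma(M)\big)^2\le e^{8t}\dim W.$$

Hence $\mathbb{E}R=\int\omega\,\Phi\Phi^T d\nu$ exists. It is positive semidefinite, and by (6) its trace is at most $e^{4t}$. By Chebyshev's inequality, the sample average of $R$ is within $1/n$ of $\mathbb{E}R$ with probability at least $1-\delta$.

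Symmetrize this average and erase the entries that pair basis elements of different degrees. Let $V$ be spanned by the top $n$ eigenvectors of the result and $D$ by the others, all chosen homogeneous.

The same operations leave $\mathbb{E}R$ positive semidefinite with the same trace, so its $(n+1)$st eigenvalue is then at most $e^{4t}/n$. They do not increase the estimation error, and they do not change the quadratic form on a homogeneous $f$. By Weyl's inequality, a homogeneous $f\in D$ has

$$\int\omega f^2d\nu\le\frac{e^{4t}+2}{n}\|f\|^2,$$

and the lemma follows from $\omega\ge1/b_W$. ∎

We now apply this lemma repeatedly, with fresh samples each time. Given a target dimension $n$, let $a=\lceil4\log_2d\rceil$. The *sweep* starts with $V$ equal to the constants and proceeds as follows.

1. For $j=1,\dots,d$, let $W$ be spanned by the products $f\cdot m_j^i/\sqrt{i!}$ of degree at most $t$, where $f$ runs over the basis of $V$. Compress $W$ with target dimension $2^an$ to get the new $V$.

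2. Compress $V$ a further $a$ times, with target dimensions $2^{a-1}n,\dots,2n,n$.

The sweep is efficient. After coordinate $j$, the basis has the form $\Phi_j=\sum_i m_j^iA_{j,i}\Phi_{j-1}$ for stored matrices $A_{j,i}$. The operator $H_s$ acts on each coordinate separately, so $H_s\Phi_j$ obeys the same recursion with univariate Hermite polynomials in place of $m_j^i$. Likewise,

$$\Gamma_j=\sum_{i,i'}c_{ii'}(z_j)\,A_{j,i}\Gamma_{j-1}A_{j,i'}^T$$

for explicit univariate polynomials $c_{ii'}$. Therefore $H_s\Phi$, $\Gamma$ and the first derivatives of $\Gamma$ can be evaluated in time $\mathrm{poly}(d,t,n)$.

Suppose the $s$th compression discards $D_s$, a space of polynomials in the first $j=j_s$ coordinates. Let $D_s^+$ be spanned by the products, of degree at most $t$, of homogeneous elements of $D_s$ with monomials in the remaining coordinates. Define $V^+$ and $W^+$ in the same way.

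Initially $V^+=\mathcal P$. Passing from $V$ to $W$ leaves this enlarged space unchanged, and each compression splits off $D_s^+$. So the final $V$ satisfies

$$\mathcal P=V\oplus\bigoplus_sD_s^+, \tag{8}$$

an orthogonal sum. Let $\Pi_s$ be the orthogonal projection onto $D_s$. By (3), for $i\le t$ the projection of $k_{v,i}$ onto $D_s^+$ is

$$\sum_{i'+i''=i}\big(\Pi_sk_{v_{\le j},i'}\big)\,k_{v_{>j},i''}. \tag{9}$$

Call a set $S\subseteq\mathbb{R}^d$ *tame* if $\int_Sb_W\,d\nu\le e^{10t}\sqrt{\dim W}$ for every nonzero graded $W$. By (7), every Borel subset of the ball $B(0,\sqrt t)$ is tame.

**Corollary 5** *The sweep can be run in time $\mathrm{poly}(d,e^t,n,1/\delta)$ so that the following holds with probability at least $1-\delta$. There are numbers $\zeta_s$, with $\sum_s\zeta_s\le8e^{8t}n^{-1/4}$, such that*

$$\int_S|f|\,d\nu\le\zeta_s\|f\|$$

*for every $s$, every homogeneous $f\in D_s$ and every tame $S$.*

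*Proof.* Use failure probability $\delta/(d+a)$ in each compression. If the $s$th has target $n_s$, then its input $W$ has dimension at most $(t+1)n_s$. By Cauchy–Schwarz,

$$\int_S|f|\,d\nu\le\Big(\int\frac{f^2}{b_W}\,d\nu\Big)^{1/2}\Big(\int_Sb_W\,d\nu\Big)^{1/2}\le e^{8t}n_s^{-1/4}\|f\|.$$

The first phase contributes at most $n^{-1/4}$ to $\sum_sn_s^{-1/4}$. The second contributes a geometric series with sum at most $7n^{-1/4}$. ∎

### 3.5 Finding the visible points

In this subsection $L\ge1$ is an integer and $t=576L$. Visibility is a property of $p$, and we first translate it into a property of $\nu$.

**Claim 6** *Suppose $\mu$ is $e^{-L}$-visible and $\sqrt t/2\le\|\mu\|\le\sqrt t$. Let $u=\mu/\|\mu\|$. There is a tame set $S$, with $\nu(S)\ge e^{-L}/4$, on which*

$$\langle m,u\rangle\ge\sqrt t/4\qquad\text{and}\qquad|\langle m,u_{>j}\rangle|\le2\sqrt t\ \text{ for all }j.$$

*Proof.* Let $Q=\{z:|\langle z,u_{>j}\rangle|\le3\sqrt L\text{ for }0\le j\le d\}$. The maximal inequality for Gaussian partial sums gives $\mathbb{P}[Z\notin Q]\le2e^{-9L/2}<e^{-L}/8$. Put

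$$\chi(x)=\min\Big(1,\frac{\phi_\mu(x)}{p(x)}\Big)\mathbb{1}(x-\mu\in Q),\qquad S=\{m:\mathbb{E}\,\chi(m+Z)\ge e^{-L}/4\}.$$

Visibility implies $\mathbb{E}\,\chi(X)\ge e^{-L}/2$, and so $\nu(S)\ge e^{-L}/4$.

For $m\in S$, the events $m+Z-\mu\in Q$ and $Z\in Q$ must intersect. Hence $|\langle m-\mu,u_{>j}\rangle|\le6\sqrt L=\sqrt t/4$ for every $j$. This gives both displayed bounds.

To prove tameness, fix $W$. For $m\in S$, Cauchy–Schwarz and Claim 3 give

$$\frac{e^{-2L}}{16}\le\mathbb{E}[\chi(X)\mid M=m]^2\le\mathbb{E}[\chi(X)G\mid M=m]\;\frac{e^{8t}}{b_W(m)^2}.$$

Because $\chi p\le\phi_\mu$, the quantity $\mathbb{E}[\chi(X)G]$ is at most the expectation of $G$ when $X$ has density $\phi_\mu$. That expectation is $b_W(\mu)^2$. Therefore

$$\int_Sb_W^2\,d\nu\le16e^{2L+8t}\,b_W(\mu)^2\le e^{20t}\dim W$$

by (7). One more use of Cauchy–Schwarz shows that $S$ is tame. ∎

**Claim 7** *There are constants $C_1,C_2$ with the following property. In the setting of Claim 6, suppose the sweep is run with $n=\lceil e^{C_1t}\rceil$ and the conclusion of Corollary 5 holds. Then $V$ contains a homogeneous $f$ of degree $t$ with $\|f\|=1$ and $f(\sqrt t\,u)\ge e^{-C_2t}$.*

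*Proof.* Let $v=\sqrt t\,u$. On $S$ we have $k_{v,t}\ge(t/4)^t/t!\ge4^{-t}$, so $\int_Sk_{v,t}\,d\nu\ge e^{-2t}$.

Consider a term of (9) with $i=t$. Its first factor is a homogeneous element of $D_s$ of norm at most $e^{t/2}$. Its second factor is at most $e^{2t}$ in absolute value on $S$. Let $f_0$ be the projection of $k_{v,t}$ onto $V$, which is homogeneous of degree $t$. By (8) and Corollary 5,

$$\int_S|k_{v,t}-f_0|\,d\nu\le(t+1)e^{5t/2}\sum_s\zeta_s\le\tfrac12e^{-2t}$$

when $C_1$ is large enough.

By (6), $|f_0|\le\|f_0\|\sqrt{b_V}$ pointwise. Tameness then gives

$$\tfrac12e^{-2t}\le\int_Sf_0\,d\nu\le e^{5t}n^{1/4}\|f_0\|,$$

so $\|f_0\|\ge e^{-C_2t}$. Finally, $f_0(v)=\langle f_0,k_{v,t}\rangle=\|f_0\|^2$. Take $f=f_0/\|f_0\|$. ∎

**Lemma 8** *There are a constant $0<\gamma<1/2$ and a randomized procedure, running in time $\mathrm{poly}(d,e^L)$, that maps a point $c$ and a radius $r\ge\sqrt t$ to a point $c'$ with the following property. For each $e^{-L}$-visible $\mu$ with $\|\mu-c\|\le r$,*

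$$\mathbb{P}\big[\|\mu-c'\|\le(1-\gamma)r\big]\ge e^{-C_3L}.$$

*Proof.* With probability $1/2$ the procedure returns $c$. This handles the case $\|\mu-c\|<r/2$, so assume $\|\mu-c\|\ge r/2$.

Otherwise it replaces each sample $X$ by $\lambda(X-c)+\sqrt{1-\lambda^2}\,Z'$, where $\lambda=\sqrt t/r$ and $Z'$ is fresh standard Gaussian noise. The new samples again come from a Gaussian convolution. Applying a common random map to two distributions cannot reduce their overlap. So $\lambda(\mu-c)$ is $e^{-L}$-visible for the new samples, and its norm lies in $[\sqrt t/2,\sqrt t]$. Let $u$ be its direction.

Run the sweep as in Claim 7, with $\delta=1/2$, and condition on its success. For the resulting $V$, define

$$F=\operatorname{tr}\Gamma,\qquad w=\frac{\nabla\ln F}{\sqrt t},\qquad\psi(m)=\mathbb{E}\ln F(m+2Z).$$

By Lemma 2, $\|w\|\le1$ everywhere. By Jensen's inequality and (5), $\psi(0)\le\ln(8^tn)$. For $\Lambda\ge1$, Lemma 2, (6) and Claim 7 give

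$$\psi(\Lambda\sqrt t\,u)\ge\ln \big(f(\Lambda\sqrt t\,u)^2\big)-2t\ge2t\ln\Lambda-2C_2t-2t.$$

Fix an absolute constant $\Lambda$ so large that $\psi(\Lambda\sqrt t\,u)-\psi(0)\ge t$. By the mean value theorem, some $\theta\in[0,\Lambda\sqrt t]$ satisfies

$$\mathbb{E}\langle w(\theta u+2Z),u\rangle\ge1/\Lambda.$$

Since $\|w\|\le1$, the set $E=\{z:\langle w(z),u\rangle\ge1/(2\Lambda)\}$ has probability at least $1/(2\Lambda)$ under $N(\theta u,4I)$. The likelihood ratio of this law to $N(0,4I)$ has second moment $e^{\theta^2/4}$. By Cauchy–Schwarz,

$$\mathbb{P}[2Z\in E]\ge\frac{e^{-\Lambda^2t/4}}{4\Lambda^2}.$$

The procedure draws $Z$ and returns $c'=c+\kappa r\,w(2Z)$, where $\kappa=1/(4\Lambda)$. If $2Z\in E$, then

$$\|\mu-c'\|^2\le r^2-2\kappa r\cdot\frac r2\cdot\frac1{2\Lambda}+\kappa^2r^2=(1-\kappa^2)r^2.$$

Take $\gamma=\kappa^2/2$. ∎

It remains to iterate this step without letting the number of candidates grow.

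**Theorem 9** *Let $\nu$ be any distribution on $\mathbb{R}^d$, and pick $0<\alpha\le1/2$. In time $\mathrm{poly}(d,1/\alpha)$, one can compute from samples of $X$ a list of $O(1/\alpha)$ points such that each $\alpha$-visible $\mu$ lies within $C\sqrt{\ln(1/\alpha)}$ of the list with probability at least $0.9$.*

*With probability at least $1-\delta$, the union of $O(\ln(1/(\alpha\delta)))$ independent lists has this property for all $\alpha$-visible points at once.*

*Proof.* Let $L=\lceil\ln(1/\alpha)\rceil$ and fix an $e^{-L}$-visible $\mu$.

We first show how to prune a pool of $P$ candidates. Let $c^*$ be the candidate nearest to $\mu$, and put $\sigma=\sqrt{2\ln(2Pe^L)}$. Call $x$ *good* if $\langle x-\mu,c-c^*\rangle\le\sigma\|c-c^*\|$ for every candidate $c$. If $c$ is the candidate nearest to a good $x$, then

$$\|\mu-c\|^2-\|\mu-c^*\|^2\le2\langle x-\mu,c-c^*\rangle\le2\sigma\big(\|\mu-c\|+\|\mu-c^*\|\big),$$

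and so $\|\mu-c\|\le\|\mu-c^*\|+2\sigma$. The points that are not good have $\phi_\mu$-mass at most $e^{-L}/2$. By visibility, a fresh sample from $p$ is good with probability at least $e^{-L}/2$.

Set $r_j=C_4\sqrt L\,(1-\gamma/2)^{-j}$, where $C_4\ge24$, and $N_j=\lceil2e^L(j+4)\rceil$. Let $J=O(\ln 2d)$ be the first index with $r_J\ge\sqrt d+3\sqrt L$. We build lists $\mathcal L_J,\dots,\mathcal L_0$, intending $\mathcal L_j$ to meet $B(\mu,r_j)$.

Let $\mathcal L_J$ consist of $N_J$ samples. The complement of $B(\mu,r_J)$ has $\phi_\mu$-mass at most $e^{-L}/2$, so this list fails with probability at most $e^{-(J+4)}$.

To get $\mathcal L_j$, run Lemma 8 independently $\lceil(j+4)e^{C_3L}\rceil$ times on each point of $\mathcal L_{j+1}$, with radius $r_{j+1}$, and pool the outputs. Draw $N_j$ fresh samples and keep the candidate nearest to each.

The pool has size at most $e^{CL}(j+5)^2$. Since $r_j$ grows geometrically, a large enough $C_4$ ensures $2\sigma\le\gamma r_{j+1}/2$ for all $j$. So if $\mathcal L_{j+1}$ succeeded, then $\mathcal L_j$ comes within

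$$(1-\gamma)r_{j+1}+\gamma r_{j+1}/2=r_j$$

of $\mu$, except with probability $2e^{-(j+4)}$. These failure probabilities sum to less than $0.1$. Output $\mathcal L_0$.

For the last statement, suppose there were $\lceil2e^L\rceil$ visible points at mutual distance at least $6\sqrt L$. The Voronoi cell of each would have $p$-mass at least $e^{-L}-3e^Le^{-9L/2}>e^{-L}/2$, which is impossible. Hence a maximal $6\sqrt L$-separated set of visible points has fewer than $3e^L$ members. Take a union bound over that set. ∎

The radius in Theorem 9 is optimal up to a constant. When $p=\phi_0$, the $\alpha$-visible points fill a ball of radius $\Theta(\sqrt{\ln(1/\alpha)})$, and covering this ball by balls of half its radius takes at least $2^d$ points.

### 3.6 From centers to a density

For $L\ge1$, call $m$ *heavy* if the closed ball $B(m,\sqrt L)$ has $\nu$-mass at least $e^{-L}$. Let $\eta_L$ be the probability that $M$ is not heavy.

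**Claim 10** *Every heavy point is $e^{-3L}$-visible. Moreover, for every $\ell$,*

$$\eta_L\le\mathbb{P}[\iota>\ell]+\sqrt2\,e^{\ell/2-L/16}.$$

*Proof.* Let $m$ be heavy, and let $p'$ be the density of $X$ given $M\in B(m,\sqrt L)$. Then $p\ge e^{-L}p'$, and $\int p'^2/\phi_m\le e^L$ by convexity. By Cauchy–Schwarz,

$$\int\min(p',\phi_m)\ge\int\frac{p'\phi_m}{p'+\phi_m}\ge\Big(\int\frac{p'(p'+\phi_m)}{\phi_m}\Big)^{-1}\ge\frac1{1+e^L}.$$

This proves the first statement.

Let $E$ be the event that $\iota\le\ell$ and $M$ is not heavy. If both $(m,x)$ and $(m',x)$ belong to $E$, then $\sqrt{\phi_m(x)\phi_{m'}(x)}\le e^\ell p(x)$. Therefore

$$\begin{aligned}\mathbb{P}[E]^2\le\mathbb{E}\big[\mathbb{P}[E\mid X]^2\big]&=\iiint\mathbb{1}_E(m,x)\mathbb{1}_E(m',x)\frac{\phi_m(x)\phi_{m'}(x)}{p(x)}\,dx\,\nu(dm')\,\nu(dm)\\&\le e^\ell\int_{m\text{ not heavy}}\int e^{-\|m-m'\|^2/8}\,\nu(dm')\,\nu(dm)\\&\le e^\ell\big(e^{-L}+e^{-L/8}\big),\end{aligned}$$

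which gives the second. ∎

For a Borel set $S$, write $p_S=\int_S\phi_m\,\nu(dm)$.

**Lemma 11** *Pick $\rho\ge1$ and $0<\delta<1$. In time $\mathrm{poly}(d,e^{\rho^2},1/\delta)$ one can construct, and then evaluate, a map $\Psi:\mathbb{R}^d\to\mathbb{R}^n$ with $\|\Psi\|\le B$ everywhere, where $n$ and $B$ are $\mathrm{poly}(e^{\rho^2},1/\delta)$. With probability at least $1-\delta$, every Borel $S\subseteq B(0,\rho)$ has a coefficient vector $a$ with*

$$\|a\|\le e^{\rho^2/2}\qquad\text{and}\qquad\big\|p_S/\phi_0-\langle a,\Psi\rangle\big\|_{L^2(\phi_0)}\le3\delta.$$

*Proof.* Take $t=\lceil3\rho^2+3\ln(1/\delta)\rceil$, so that $S$ is tame, and run the sweep with target $n$. The series $\phi_m/\phi_0=\sum_iH_1k_{m,i}$ is orthogonal in $L^2(\phi_0)$. For $m\in S$, its terms beyond degree $t$ have total squared norm at most $2^{-t}e^{2\rho^2}\le\delta^2$. So $p_S/\phi_0$ is within $\delta$ of $H_1v$, where

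$$v=\sum_{i\le t}\int_Sk_{m,i}\,\nu(dm),\qquad\|v\|\le e^{\rho^2/2}.$$

By (9), the projection of $v$ onto $D_s^+$ is a sum of at most $(t+1)^2$ orthogonal terms of the form

$$T=\int_Sf_m\,k_{m_{>j},i''}\,\nu(dm),\qquad f_m=\Pi_sk_{m_{\le j},i'}.$$

By (3), $\langle f_m,f_{m'}\rangle=f_{m'}(m)$ and $\|f_{m'}\|\le e^{t/2}$. The inner products of the second factors are at most $e^t$ in absolute value. Corollary 5 gives

$$\|T\|^2\le e^t\int_S\int_S|f_{m'}(m)|\,\nu(dm)\,\nu(dm')\le e^{3t/2}\zeta_s.$$

By (8), the squared distance from $v$ to $V$ is at most $e^{Ct}n^{-1/4}$. Choose $n$ to make this at most $\delta^2$, and let $a$ be the coordinates of the projection of $v$ onto $V$.

Finally, let $\Phi$ be the basis of $V$ and put $\Psi=H_1\Phi\cdot\mathbb{1}(\|H_1\Phi\|\le B)$. The excluded set has $\phi_0$-mass at most $n/B^2$, and $\|p_S/\phi_0\|_{L^4(\phi_0)}\le e^{3\rho^2/2}$. With $B=\sqrt n\,e^{3\rho^2}/\delta^2$, Hölder's inequality shows that the truncation adds at most $\delta$ to the error. ∎

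We now have linear spaces that approximate part of $p$. The next lemma, proved in the appendix, turns such a space into an estimate. Its tolerance $\epsilon^3$ does not depend on the dimension of the space or on the size of the coefficients. This matters because both grow as Lemma 11 is made more accurate.

**Lemma 12** *Let $\pi$ be a positive probability density that can be sampled and evaluated, and let $f:\mathbb{R}^d\to\mathbb{R}^n$ be an evaluable map with $\|f\|\le\pi$ pointwise. Pick $A\ge1$ and $0<\epsilon<1/10$. With $\mathrm{poly}(n,A,1/\epsilon)$ operations, evaluations and samples, one can compute an evaluable function $g$, with $\epsilon\pi\le g\le\mathrm{poly}(A,1/\epsilon)\,\pi$, such that the following holds with probability at least $1-\epsilon$.*

*If $0\le p_0\le p$ and $\int(p_0-\langle a,f\rangle)^2/\pi\le\epsilon^3$ for some $\|a\|\le A$, then $q=g/\int g$ satisfies*

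$$\int\sqrt{pq}\;\ge\;\int p_0-10\epsilon^{1/4}.$$

**Theorem 13** *Let $\nu$ be any distribution on $\mathbb{R}^d$, and pick $0<\epsilon<1/2$. From samples of $X$, one can compute a density $q$ such that, with probability at least $1-\epsilon$:*

*(a) given $L\ge1$, in time $\mathrm{poly}(d,e^L,1/\epsilon)$, we have $h^2(p,q)\le\eta_L+\epsilon$;*

*(b) given $\ell\ge0$, in time $\mathrm{poly}(d,e^\ell,1/\epsilon)$, we have $h^2(p,q)\le\mathbb{P}[\iota>\ell]+\epsilon$.*

*Within the same bounds on expected time, $q$ can be sampled exactly and evaluated up to its normalizing constant.*

*Proof.* Apply Theorem 9 with $\alpha=e^{-3L}$ and failure probability $\epsilon/2$. By Claim 10, we obtain $K=\mathrm{poly}(e^L,1/\epsilon)$ centers such that every heavy point lies within $\rho=C\sqrt L$ of one of them. Partition the heavy points into Borel sets $S_c\subseteq B(c,\rho)$, and let $p_0=\sum_cp_{S_c}$. Then $p_0\le p$ and $\int p_0=1-\eta_L$.

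Put $\epsilon_1=(\epsilon/10)^4$ and $\delta=\epsilon_1^{3/2}/(3K^{3/2})$. For each center $c$, apply Lemma 11 to $X-c$, obtaining a map $\Psi_c$ and a coefficient vector $a_c$ for $S_c$. Define

$$\pi=\frac1K\sum_c\phi_c,\qquad f(x)=\frac1{KB}\big(\phi_c(x)\Psi_c(x-c)\big)_c,\qquad a=KB\,(a_c)_c.$$

Then $\|f\|\le\pi$ and $\|a\|\le A:=K^{3/2}Be^{\rho^2/2}$. Since $1/\pi\le K/\phi_c$ for every $c$, the triangle inequality gives

$$\Big(\int\frac{(p_0-\langle a,f\rangle)^2}{\pi}\Big)^{1/2}\le3K^{3/2}\delta=\epsilon_1^{3/2}.$$

Lemma 12, with accuracy $\epsilon_1$, now gives $\int\sqrt{pq}\ge1-\eta_L-\epsilon$. The total failure probability is at most $\epsilon/2+K\delta+\epsilon_1\le\epsilon$. The bounds on $g/\pi$ allow $q$ to be sampled by rejection from $\pi$. This proves (a).

For (b), apply (a) with accuracy $\epsilon/2$ and $L=8\ell+16\ln(3/\epsilon)$, and use Claim 10. ∎

## 4 Appendix: proof of Lemma 12

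Put $\xi=\epsilon/(3A^2)$ and $\theta=\xi\epsilon^4/2$, and start with $g=\epsilon\pi$. In each round, use fresh samples from $p$ and $\pi$ to estimate $\int g$ and the matrix

$$Q=\int(p-g)\,\frac{ff^T}{g^2},$$

each to within $\xi$. Then act as follows.

1. If the estimate of $\int g$ exceeds $1+2\epsilon$, let $r=\epsilon\pi-g$.
2. Otherwise, if the estimate of $Q$ has a unit eigenvector $v$ with eigenvalue above $2\xi$, let $r=\langle v,f\rangle^2/g$.
3. Otherwise, stop.

In the first two cases, replace $g$ by $g+\theta r$ and continue.

**The number of rounds.** Both updates preserve $g\ge\epsilon\pi$, so $|r|\le g/\epsilon^2$ in every round. After $T$ rounds, $g\le(1+T)\pi$. Consider the potential

$$\mathcal E(g)=\int p\ln\frac g\pi-\int g.$$

Its derivative in the direction $r$ is $\int(p-g)r/g$. In the first case this is at least $\int g-1-\epsilon$, and in the second it equals $v^TQv$. If the estimates are accurate, it is at least $\xi$ in both cases. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, each round raises the potential by at least

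$$\theta\xi-\theta^2/\epsilon^4=\xi^2\epsilon^4/4=:\tau.$$

The potential starts above $-1/\epsilon$, and after $T$ rounds it is at most $\ln(1+T)\le\sqrt T$. So the procedure stops within $\lceil4/\tau^2\rceil$ rounds, and we cut it off there in any case.

The quantities to be estimated are $\mathbb{E}_p[ff^T/g^2]$, $\mathbb{E}_\pi[ff^T/(g\pi)]$ and $\mathbb{E}_\pi[g/\pi]$, all with polynomially bounded integrands. Polynomially many samples therefore make every estimate accurate, with overall probability at least $1-\epsilon$. To evaluate $g$ at a point, replay the updates there.

**The guarantee.** At termination, $\int g\le1+3\epsilon$ and $a^TQa\le3\xi A^2=\epsilon$. Write

$$f_0=\langle a,f\rangle,\qquad w=\int p_0,\qquad s^2=\int p_0^2/g.$$

Since $g\ge\epsilon\pi$, we have $\int(p_0-f_0)^2/g\le\epsilon^2$. In particular, $s$ is finite. Using Cauchy–Schwarz, then $p_0\le p$, and then the bound on $a^TQa$,

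$$s^2-\epsilon s\le\int\frac{p_0f_0}{g}\le\sqrt w\Big(\int\frac{p\,f_0^2}{g^2}\Big)^{1/2}\le\sqrt w\,\big((s+\epsilon)^2+\epsilon\big)^{1/2}\le\sqrt w\,s+2\sqrt\epsilon.$$

Hence $s\le\sqrt w+3\epsilon^{1/4}$, and so $s^2\le w+15\epsilon^{1/4}$.

By the inequality of arithmetic and geometric means, $3p_0\le2\sqrt{p_0g}+p_0^2/g$ pointwise. Therefore

$$\int\sqrt{pg}\ge\int\sqrt{p_0g}\ge\frac{3w-s^2}{2}\ge w-8\epsilon^{1/4}.$$

Dividing by $(\int g)^{1/2}\le\sqrt{1+3\epsilon}$ lowers this bound by at most $2\epsilon$. ∎
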